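# A distribution-free threshold for mode connectivity at negative margin

Claude

*Autonomous unpublished manuscript*

**Abstract.** Replica computations on the spherical negative perceptron have suggested that simple mode connectivity is universal in over-parameterized non-convex problems. Here we prove a form of this conjecture for networks with a normalized linear readout of $N$ weights, trained at negative margin on $P$ i.i.d. patterns of arbitrary law. Let $p$ be the largest probability that a fixed configuration violates a random pattern, measured at a slightly stricter margin. Suppose that $Pp\le(1-\varepsilon)N/2$ and that the features are bounded and Lipschitz in the hidden parameters. Then a Gibbs sample, for any prior and temperature, is joined to one central solution by a path with no energy barrier. The failure probability is exponentially small in $N$, up to a polynomial prefactor. The constant $1/2$ is optimal in this class of models. For solutions of the perceptron no regularity is needed, and at fixed $P/N$ the path consists of a bounded number of geodesic arcs. For Gaussian patterns and margin $\kappa\to-\infty$, we place the loss of connectivity between $P/N=(1-o(1))/\Phi(\kappa)$ and $9/\Phi(\kappa)$, well below capacity.

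---

Independently trained neural networks can often be joined by simple paths of low loss [1,2]. Annesi *et al.* [3] studied this phenomenon in the spherical negative perceptron [4]. Using the replica method, they found that at low constraint density the solution space is star-shaped: certain central solutions are joined to almost all others by zero-energy geodesics. They conjectured that simple mode connectivity is universal among over-parameterized non-convex problems, and asked whether the star, or some generalization of it, survives in richer models. Further non-rigorous and numerical evidence has since appeared [5,6].

Rigorous connectivity results mostly concern other regimes. Some require at least as many weights as patterns [7,8]. Others assume that the endpoints are stable under dropout [9], or treat teacher–student and linear networks [10]. The negative perceptron, by contrast, stores far more patterns than it has weights. For Gaussian patterns and $\kappa\to-\infty$, its capacity is asymptotic to $\ln|\kappa|/\Phi(\kappa)$, where $\Phi$ is the normal distribution function, and a convex program finds solutions up to density $(1+o(1))/\Phi(\kappa)$ [11]. The closest geometric result is due to Charbonneau and Michelen [12]. They showed that the void between Poisson balls in $\mathbb R^d$, for large $d$, stops percolating at a reduced density between $d/2$ and $5d$. Their theorem concerns the existence of an unbounded component in a homogeneous medium, and does not say that typical points belong to it.

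Here we show that, at negative margin, it is enough to compare the number of weights with the number of patterns that a configuration is *expected to violate*. If the latter is below half the former, typical solutions are all connected to a common hub. The data law and the prior are arbitrary, and the hidden layers need only a regularity bound. Neither replica symmetry nor any property of the overlaps is assumed. We then show that the factor one half cannot be improved, and that for Gaussian patterns the criterion gives the true scale of disconnection.

*The model.* The patterns $\xi^1,\dots,\xi^P$, labels included, are i.i.d. with an arbitrary law. A configuration is a pair $z=(\theta,W)$, where $\theta$ collects the hidden parameters and $W$ is a unit vector in $\mathbb R^N$. Given a feature map $\varphi(\theta,\xi)\in\mathbb R^N$ and a margin $\kappa<0$, we call $z$ a solution if

$$\Delta^\mu(z)\equiv W\cdot\varphi(\theta,\xi^\mu)\ge\kappa,\qquad \mu\in[P].\tag{1}$$

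We write $\alpha=P/N$, and $h^\mu=(\kappa-\Delta^\mu)_+$ for the violations. The negative perceptron is the case $\varphi(\theta,\xi)=\xi$, with no hidden parameters.

Fix $r\in(1,2]$, which may be close to $1$. The data law enters only through

$$p=\sup_{\theta,W}\ \Pr\big(W\cdot\varphi(\theta,\xi)\le\kappa/r\big).\tag{2}$$

*Selecting a solution.* We call a learning rule *conservative* if it ignores the order of the patterns, and if adding patterns never lowers the probability of a configuration that satisfies them. Examples are the uniform measure on solutions, the Gibbs measure for any prior and temperature, and the unique minimizer of a regularized loss. The rule need not be efficiently computable.

A path starting at $z$ is *barrier-free* if no violation $h^\mu$ along it exceeds $h^\mu(z)$. If $z$ is a solution, such a path consists of solutions. The features are *$\Lambda$-regular* if their size and their Lipschitz constant in the hidden parameters are at most $\Lambda|\kappa|$. Precise definitions are in Appendix A.

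*A star with bent arms.* In our main result, $c(\varepsilon)$ is a constant depending only on $\varepsilon$.

**Theorem 1.** *Let $0<\varepsilon<1$, $N\ge4/\varepsilon$ and*

$$2\alpha p\le1-\varepsilon.\tag{3}$$

*There is a configuration $z_\star$, the hub, computed from the patterns and an independent random vector by one convex quadratic program, such that the following holds for each conservative rule.*

*(a) If the features are $\Lambda$-regular, then outside an event of probability at most*

$$c(\varepsilon)\,\Lambda\,\frac{(1+\alpha)^{12/\varepsilon}}{(r-1)^2}\;e^{-\varepsilon^2N/16},\tag{4}$$

*the hub satisfies all constraints strictly, and the output of the rule, if any, is joined to it by a barrier-free path.*

*(b) For the perceptron, and a rule that returns only solutions, the same conclusion holds with no regularity assumption and with $\Lambda=1$ in (4). The path consists of at most $c(\varepsilon)(1+\alpha)^{8/\varepsilon}/(r-1)$ geodesic arcs.*

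The hub does not depend on the rule. Thus outputs of different priors, temperatures or regularizers are connected to one another, and the loss along the connection never exceeds its larger endpoint value.

For the perceptron with $\alpha,\varepsilon,r$ fixed, Markov's inequality turns (b) into a statement about volume. With high probability (w.h.p.), all but an exponentially small fraction of the solutions reach a single point through a bounded number of arcs. This is the star of Ref. [3], with bends allowed. Taking $r$ close to $1$, it applies to:

- Gaussian patterns, when $\alpha<1/(2\Phi(\kappa))$;
- patterns with independent uniform $\pm1$ entries, when $\alpha<0.15/\Phi(\kappa)$, since their projections have tails at most $3.18$ times the Gaussian one [13];
- any centered patterns with identity covariance, when $\alpha<(1+\kappa^2)/2$, by Cantelli's inequality.

For a deep example, take a bias-free $\tanh$ network of fixed depth and polynomial size, with hidden weight matrices of operator norm at most $1$. Let the inputs be uniform on the sphere of radius $\sqrt d$ in $\mathbb R^d$, and let the labels $\pm1$ depend on them in any way. The output is an odd, $1$-Lipschitz function of the input, so Lévy's inequality gives $p\le\exp[-(1-1/d)\kappa^2/(2r^2)]$. As $d,N\to\infty$, part (a) applies to every fixed $\alpha<\frac12e^{\kappa^2/2}$.

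The proof, given in Appendix B, projects a long random vector onto a moving polyhedron of constraints. Related convex programs appear in Refs. [11,14]. A projection outside the unit ball can be scaled back to the sphere without breaking a constraint, while a projection inside the ball needs almost $N$ tight constraints.

The difficulty is that the polyhedron depends on the selected configuration, which in turn depends on all the data. We handle this by adding independent patterns and using exchangeability, an idea from scenario optimization and sample compression [15,16]. It bounds the number of tight constraints by about $2Pp$. One term $Pp$ comes from the projection and the other from the learning rule.

*The factor one half.* The second term cannot be removed. A conservative rule can memorize about $Pp$ patterns, and these can help to trap its output.

**Theorem 2.** *For every $a>1/2$ there is a sequence of models with $P=\lfloor4aN\rfloor$, $3N^2$-regular features and $\alpha p\le a$ (for $r=2$), together with priors, having the following property. W.h.p. the solutions have positive prior mass, but no path component of the solution set carries more than a fraction $1/N$ of that mass.*

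Hence $Pp=N/2$ is the exact distribution-free threshold for the class (1). The feature map used in Appendix C is built for this purpose. For the perceptron alone, the same appendix shows that the optimal constant lies between $1/2$ and $1$.

*Gaussian patterns and disconnection.* We now return to the model of Ref. [3], with $\xi^\mu\sim\mathcal N(0,I_N)$ and the uniform measure. We put $a=\alpha\Phi(\kappa)$, and let $N\to\infty$ with $\kappa$ and $\alpha$ fixed.

**Theorem 3.** *The following hold w.h.p.*

*(i) For every $\kappa<0$ and $a<1/2$, one component contains all but an exponentially small fraction of the solution volume. For each $a<1$, the same is true once $\kappa$ is sufficiently negative.*

*(ii) For all sufficiently negative $\kappa$ and all $a\ge9$, every component has angular diameter at most $50\ln|\kappa|/|\kappa|$.*

*(iii) For each $a\ge9$, once $\kappa$ is sufficiently negative, the solution volume is positive and no component holds more than a fraction $e^{-N}$ of it.*

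Part (ii) covers all solutions, including atypical ones of high margin. Its proof adapts to the sphere the tree embeddings of Refs. [12,17]. Details are in Appendix D.

*Discussion and conclusions.* For negative-margin models with a normalized readout, mode connectivity follows from the single inequality (3), whatever the data law or the prior. In the Gaussian perceptron at very negative margin, both the giant component and the last wide component disappear on the scale $1/\Phi(\kappa)$. This is the scale reached by the algorithm of Ref. [11], and it lies below capacity by a factor of order $\ln|\kappa|$. It agrees with the proposed link between extended regions of solutions and tractability [18].

Our results do not assert that the arms of the star are straight. They also do not cover non-negative margins, or SGD, which need not be conservative. Whether Gaussian patterns have a sharp threshold inside the window $1\le a\le9$ remains open.

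## Appendix A: Definitions

All maps are assumed measurable, and the hidden parameters range over a separable metric space.

**Conservative rules.** A rule assigns to each finite list $D$ of patterns a measure $\rho_D$ on configurations, of total mass at most $1$. Missing mass means that the rule returns nothing. The rule is conservative if $\rho_D$ does not depend on the order of $D$, and

$$\rho_{D'}(A)\ge\rho_D(A)\tag{A1}$$

whenever $D'$ extends $D$ and every configuration in $A$ satisfies the added patterns.

Let $\ell:[0,\infty)\to[0,\infty]$ be non-decreasing, with $\ell(0)=0$. For any prior $\pi$, the measure

$$\rho_D(dz)\propto\pi(dz)\exp\Big(-\sum_\mu\ell(h^\mu(z))\Big)$$

is conservative, where we set $\rho_D=0$ if the normalization vanishes. Indeed, the added patterns leave the weights on $A$ unchanged and can only lower the normalization.

Likewise, suppose $z$ is the unique minimizer of $\sum_\mu\ell(h^\mu)$ plus a data-independent regularizer. It remains so after adding patterns that it satisfies. Returning the minimizer when it is unique is therefore a conservative rule.

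**Regular features.** Let $\Lambda\ge1$. The features are $\Lambda$-regular if $|\varphi|\le\Lambda|\kappa|$ and the following holds for some base point $\theta_\star$. Every $\theta$ is joined to $\theta_\star$ by a continuous path $\theta(t)$, $t\in[0,1]$, chosen without reference to the data, such that $t\mapsto\varphi(\theta(t),\xi)$ is $\Lambda|\kappa|$-Lipschitz for every $\xi$.

**Projections.** We write $\Pi_Qu$ for the point of a closed convex set $Q$ nearest to $u$. For $y\in Q$,

$$|y-\Pi_Qu|^2\le|y-u|^2-|\Pi_Qu-u|^2.\tag{A2}$$

If $Q$ is a polyhedron, then $u-\Pi_Qu$ lies in the span of the normals of the constraints that are tight at $\Pi_Qu$.

## Appendix B: Construction of the paths

We prove Theorem 1. Let $p_0\le p$ bound the probability that a fresh pattern is violated, for every configuration the rule can return. The construction of the path uses only the weaker hypothesis

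$$\alpha(p+p_0)\le1-\varepsilon.\tag{B1}$$

Set

$$n=\lceil(1-\varepsilon/2)N\rceil,\qquad R=2r\sqrt{e/\varepsilon}\,\big[e^2(1+\alpha)\big]^{4/\varepsilon}.$$

Let $u$ be uniform on the sphere of radius $R$, independently of the patterns and of the output $z=(\theta,W)$.

### 1. A moving polyhedron

For a pattern $\xi$ whose violation at $z$ is $h$, put $\gamma=|\kappa|/(|\kappa|+h)$. Define

$$\psi_t=\begin{cases}[\gamma+t(1-\gamma)]\,\varphi(\theta,\xi),&0\le t\le1,\\ \varphi(\theta(t-1),\xi),&1\le t\le2,\end{cases}$$

and let $\theta_t$ be the hidden parameter used at time $t$. Set

$$Q_t=\{x\in\mathbb R^N:\psi_t^\mu\cdot x\ge\kappa\ \text{ for all }\mu\},\qquad x_t=\Pi_{Q_t}u.$$

We have $W\in Q_0$. Every $Q_t$ contains $0$, so $|x_t|\le R$ and $|u-x_t|\le R$.

If $x\in Q_t$ and $|x|\ge1$, convexity gives $x/|x|\in Q_t$. The configuration $(\theta_t,x/|x|)$ then has violations at most $h^\mu(z)$, and it is a solution if $t\ge1$. It therefore suffices to find a continuous path from $W$ to $x_2$ through these polyhedra that avoids the open unit ball.

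The polyhedron $Q_2$ does not depend on $z$. We define the hub by $z_\star=(\theta_\star,x_2/|x_2|)$, with an arbitrary choice if $x_2=0$.

### 2. Checkpoints

**From $W$ to $x_0$.** For $s\in[-R,1]$, let $X(s)$ be the projection of $u$ on $Q_0\cap\{x\cdot W\ge s\}$, and let $f(s)=|X(s)-u|^2$. Then $X(-R)=x_0$ and $0\le f\le(R+1)^2$.

The function $f$ is non-decreasing and convex. It is lower semicontinuous by compactness, and hence continuous on $[-R,1]$. By (A2),

$$|X(s)-X(s')|^2\le|f(s)-f(s')|.\tag{B2}$$

Let $\delta=4(r^2-1)$ and $J=\lceil(R+1)^2/\delta\rceil$. For $0\le j\le J$, set $y_j=X(s)$, where $s$ minimizes $|f(s)-j\delta|$. By (B2), the point $y_j$ does not depend on the minimizer chosen, and

$$y_0=x_0,\qquad y_J=X(1),\qquad|y_j-y_{j-1}|^2\le\delta.$$

Suppose that every $|y_j|>r$. The segment $[W,y_J]$ lies in $\{x\cdot W\ge1\}$, so it avoids the open unit ball. So does each segment $[y_j,y_{j-1}]$, because

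$$|(1-\lambda)y+\lambda y'|^2=(1-\lambda)|y|^2+\lambda|y'|^2-\lambda(1-\lambda)|y-y'|^2\ge r^2-\delta/4=1.$$

These $J+1$ segments lie in $Q_0$, and their radial projections are geodesic arcs.

**From $x_0$ to $x_2$.** Assume $\Lambda$-regularity, and let $\eta=\Lambda R|t-t'|\le1$. Then $\psi_t^\mu\cdot x_{t'}\ge(1+\eta)\kappa$. Hence $y=x_{t'}/(1+\eta)$ belongs to $Q_t$, and $|y-x_{t'}|\le\eta R$.

The same holds with $t$ and $t'$ exchanged, so $|u-x_t|$ and $|u-x_{t'}|$ differ by at most $\eta R$. Thus $|u-y|\le|u-x_t|+2\eta R$, and (A2) gives $|y-x_t|^2\le8\eta R^2$. It follows that

$$|x_t-x_{t'}|\le4R\sqrt{\Lambda R|t-t'|}.$$

Take a deterministic grid in $[0,2]$, containing both endpoints, with spacing at most $(r-1)^2/(16\Lambda R^3)$. If $|x_t|>r$ at every grid time, the continuous path $x_t$ avoids the open unit ball.

We call the $y_j$, and the $x_t$ at grid times, *checkpoints*. Their number is $O(\Lambda R^3/(r-1)^2)$. Each has a deterministic label and a deterministic time $t$, with $t=0$ for the $y_j$. The *tight set* of a checkpoint $x$ is $T=\{\mu:\psi_t^\mu\cdot x=\kappa\}$.

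### 3. Checkpoints lie outside the ball

Fix a label, and let $x$ be the corresponding checkpoint. Neither of the next two lemmas uses the bounds involving $\Lambda$.

**Lemma 1.** $\Pr(|x|\le r,\ |T|\ge n)\le2e^{-\varepsilon^2N/16}$.

*Proof.* Call this event $E$, and condition on $u$. We may assume $P\ge n$, so that $q=p+p_0<1$ and $N/P\le2$. Append $k=\lfloor\varepsilon P/4\rfloor$ fresh patterns to the training set $D$, obtaining $D'$. Checkpoints for $D'$ are defined with the same $u$ and the same labels.

Call a fresh pattern *harmless* if $z$ satisfies it and $\psi_t\cdot x>\kappa$. When $z$ satisfies the pattern, $\psi_t=\varphi(\theta_t,\xi)$. If $|x|\le r$, then (2) gives $\Pr(\varphi(\theta_t,\xi)\cdot x\le\kappa)\le p$. Therefore, given $(D,z)\in E$, all the fresh patterns are harmless with probability at least $(1-q)^k$.

Harmless patterns change neither the checkpoint nor its tight set. For $x_t$, this holds because the polyhedron shrinks but still contains $x_t$. For $y_j=X(s)$, the same reasoning shows that $X(s)$ and $f(s)$ are unchanged. We can choose $s$ so that one of the following holds:

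- $f(s)=j\delta$;
- $s=-R$ and $f(s)>j\delta$;
- $s=1$ and $f(s)<j\delta$.

The new function $f$ is again non-decreasing, so in each case $s$ remains a minimizer.

By (A1), we obtain

$$(1-q)^k\Pr(E)\le\mathbb E\int\rho_{D'}(dz)\,\mathbf 1\big\{|T(D',z)|\ge n,\ T(D',z)\subseteq[P]\big\}.$$

The patterns of $D'$ are exchangeable, and both the rule and the checkpoint ignore their order. Given its size, $T(D',z)$ is thus a uniform subset of $[P+k]$. If that size is at least $n$, the subset misses the last $k$ indices with probability at most $(1-n/(P+k))^k$.

By (B1),

$$\frac n{P+k}-q\ge\frac NP\Big(\frac{1-\varepsilon/2}{1+\varepsilon/4}-1+\varepsilon\Big)\ge\frac{\varepsilon N}{4P}.$$

Hence

$$\Pr(E)\le\Big(\frac{1-n/(P+k)}{1-q}\Big)^k\le e^{-k\varepsilon N/(4P)}\le e^{1/2}e^{-\varepsilon^2N/16}.\qquad\square$$

**Lemma 2.** $\Pr(|x|\le r,\ |T|<n)\le e^{-N}$.

*Proof.* Condition on $(D,z)$. The vector $u-x$ lies in the span of $W$ and of the $\psi_t^\mu$ with $\mu\in T$. On the event in question, $u$ is therefore within distance $r$ of one of at most $\binom{P+N}{N}\le[e(1+\alpha)]^N$ fixed subspaces. Each has codimension at least $m=N-n\ge\varepsilon N/4$.

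For $\beta<1$, the projection of a uniform unit vector on a fixed $m$-dimensional subspace has squared norm at most $\beta m/N$ with probability at most $(e\beta)^{m/2}$ [19, Lemma 2.2]. Each subspace therefore contributes at most

$$\Big(\frac{4er^2}{\varepsilon R^2}\Big)^{\varepsilon N/8}=\big[e^2(1+\alpha)\big]^{-N}.$$

A union bound concludes the proof. $\square$

Each checkpoint thus has norm greater than $r$, except with probability at most $3e^{-\varepsilon^2N/16}$. Summing over the labels gives the path in Theorem 1(a).

Under (3), the lemmas also apply to the conservative rule that always returns one fixed configuration. So $|x_2|>r$ with the same probability bound, whether or not the original rule returns anything. On this event the hub satisfies every constraint strictly.

In case (b), all the $Q_t$ coincide and $x_0=x_2$. Only the $J+1$ segments are needed, and regularity is never used. This proves Theorem 1. $\square$

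## Appendix C: Optimality of the constant

### 1. A feasibility bound

The following is a form of the scenario bound [15]. We include a short proof.

**Lemma 3.** *Let $F\subset\mathbb R^m$ be compact and convex. Let $C_1,\dots,C_P$ be i.i.d. closed convex sets with $\Pr(x\notin C_1)\ge q$ for every $x\in F$. If $b=Pq/m\ge1$, then*

$$\Pr(F\cap C_1\cap\dots\cap C_P\ne\emptyset)\le e^{-m(b-1-\ln b)}.$$

*Proof.* For $I\subseteq[P]$, let $x_I$ be the point of least norm in $F\cap\bigcap_{\mu\in I}C_\mu$, when this set is non-empty.

Suppose that $x_{[P]}$ exists. Apply Helly's theorem to the $C_\mu$ together with $F\cap\{|x|<|x_{[P]}|\}$. Some subfamily of at most $m+1$ sets has empty intersection, and it must include the last set. Hence some $I_0$ with $|I_0|\le m$ satisfies $x_I=x_{[P]}$ for all $I\supseteq I_0$.

Form $I$ by keeping each index independently with probability $1/b$. Given feasibility, $I$ contains $I_0$ with probability at least $b^{-m}$, and then $x_I$ satisfies all the discarded constraints. On the other hand, these constraints are independent of $x_I$ given $I$. The probability that $x_I$ exists and satisfies them all is at most

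$$\mathbb E(1-q)^{P-|I|}=\big(1-q(1-1/b)\big)^P\le e^{-m(b-1)}.$$

Comparing the two bounds proves the lemma. $\square$

**Corollary.** *Fix $\delta>0$ and let $N/2\le m\le N$. Given at least $(2+\delta)m$ independent uniform unit vectors $g$ in $\mathbb R^m$, w.h.p. every unit vector $x$ has $g\cdot x<-N^{-3/2}$ for one of them.*

Indeed, apply Lemma 3 to each of the $2m$ facets of $[-1,1]^m$, with $C=\{g\cdot x\ge-1/N\}$ and $q=1/2-o(1)$. Then use that $x/|x|_\infty$ lies on a facet and that $|x|_\infty\ge N^{-1/2}$.

### 2. Proof of Theorem 2

**The patterns.** Split $\mathbb R^N$ into blocks of dimensions $n=\lfloor N/2\rfloor$ and $N-n$. Let $v_1,\dots,v_{n+1}$ be the unit vertices of a regular simplex centered at the origin of the first block. Every $x$ in that block satisfies $\min_iv_i\cdot x\le-|x|/n$.

A pattern is a pair $(\tau,g)$ of independent variables. The tag $\tau$ is uniform on $[H]$, with $H=4N^3$, and $g$ is a uniform unit vector in the second block. Fix disjoint sets $U,V\subset[H]$ with $|U|=H/4$ and $|V|=H/2-2N$.

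**The features.** The hidden parameter ranges over copies of $[0,3]$ glued at $0$. There is one such leg for each pair $(A,j)$ with $A\subseteq U$ and $j\in[N]$. On that leg, $\varphi$ interpolates linearly between the following values.

- At positions $0$ and $2$, it vanishes.
- At position $1$, it equals $N^2|\kappa|g$ if $\tau\in V$. It equals $N^2|\kappa|v_i$ if $\tau$ is the $i$th smallest element of $A$ and $i\le n+1$. Otherwise it vanishes.
- At position $3$, it equals $2\kappa e_1$ if $\tau\in U\setminus A$, and vanishes otherwise.

These features are $3N^2$-regular. For any $W$, the probability that $W\cdot\varphi<0$ is at most $(|V|/2+N)/H=1/4$ at positions in $[0,2]$. It is at most $|U|/H=1/4$ at positions in $[2,3]$. Thus $\alpha p\le a$.

**The prior.** Put weight proportional to $H^{-2|A|}$ on the configuration at position $3$ of leg $(A,j)$, with $W=e_1$. Let $A_0$ be the set of tags in $U$ that occur in the training set. This configuration is a solution exactly when $A\supseteq A_0$. Under the prior conditioned on the solutions, $j$ is uniform, and $A=A_0$ with probability

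$$(1+H^{-2})^{-|U\setminus A_0|}\ge1-1/H.$$

**The walls.** W.h.p. the $P$ tags are distinct, $|A_0|=(a+o(1))N\ge n+1$, and $(2a+o(1))N$ patterns have a tag in $V$. Since $a>1/2$, the Corollary applies to their vectors $g$.

Consider position $1$ on a leg $(A_0,j)$. Any unit vector $W$ has norm at least $1/\sqrt2$ in one of the two blocks. If it is the first block, some pattern has stability at most $-N^2|\kappa|/(\sqrt2\,n)$. If it is the second, some pattern has stability at most $-|\kappa|\sqrt{N/2}$. Both values are below $\kappa$, so there is no solution at this position.

The end of each of the $N$ legs $(A_0,j)$ is therefore cut off from every other leg. Each carries conditional mass at most $1/N$, and all remaining legs together carry at most $1/H$. $\square$

### 3. The perceptron

Take patterns $\xi=(0,N^2g)$, with $g$ a uniform unit vector in $\mathbb R^{N-1}$. Then $p\le1/2$. For any fixed $\alpha>2$, the Corollary shows that w.h.p. no solution lies on the equator $W_1=0$. The solution set contains neighborhoods of $\pm e_1$, and it splits into two congruent, mutually disconnected parts. Hence the distribution-free constant for the perceptron is at most $1$, even for the uniform measure.

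## Appendix D: Gaussian patterns

Write $K=|\kappa|$ and $P=\lfloor\alpha N\rfloor$. Let $\sigma$ be the uniform probability measure on the sphere, and $Z$ the $\sigma$-measure of the solution set. A cap of angular radius $\vartheta\le\pi/2$ has measure at most $(\sin\vartheta)^{N-1}$.

### 1. The volume of solutions

The next proof adds one constraint at a time, following Talagrand [20].

**Lemma 4.** *Fix $a,\eta>0$. For all sufficiently negative $\kappa$, w.h.p. $Z\ge e^{-(a+\eta)N}$.*

*Proof.* Put $s=a+\eta$, and define $\omega\in(0,1)$ by $1-\omega^2=e^{-2(s+2)}$. With $G$ standard normal, let

$$Y=\Phi\Big(\frac{\kappa+\sqrt\omega\,G}{\sqrt{1-\omega}}\Big).$$

Then $\mathbb EY^k$ is the probability that $k$ standard Gaussians with pairwise correlation $\omega$ all lie below $\kappa$. In particular, $\mathbb EY=\Phi(\kappa)$ and $\mathbb EY^2\le e^{-\kappa^2/(1+\omega)}$.

Since $1-Y\ge\Phi(-|G|/\sqrt{1-\omega})$, there are $c\in(0,1]$ and $B<\infty$, depending only on $\omega$, such that $\mathbb E(1-Y)^{-c}\le B$. Using $e^{-x}\le x^{-c}$, we get $\mathbb EY^k\le Bk^{-c}$. Also, every moment of $\ln(1-Y)$ is bounded uniformly in $\kappa$.

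Now $-\ln(1-Y)\le Y+Y^2[1-\ln(1-Y)]$. Since $1/(1+\omega)>1/2$, Hölder's inequality with an exponent close to $1$ shows that the second term has mean $o(\Phi(\kappa))$ as $\kappa\to-\infty$. For sufficiently negative $\kappa$, the quantity $m=\mathbb E[-\ln(1-Y)]$ therefore satisfies

$$\alpha m<s.\tag{D1}$$

Let $Z_j$ be the volume after $j$ constraints, and let $\mathcal F_j$ be generated by those constraints. Set $Y_j=1-Z_{j+1}/Z_j$ if $Z_j\ge e^{-sN}$, and $Y_j=0$ otherwise.

In the first case, for large $N$, two independent uniform solutions of the $j$ constraints have overlap above $\omega$ with probability at most $e^{-N}$. Moreover, $Y_j^k$ is the probability that $k$ such solutions all violate the next constraint. Slepian's inequality gives

$$\mathbb E[Y_j^k\mid\mathcal F_j]\le\mathbb EY^k+k^2e^{-N}.$$

Take $k_0=\lceil N^{2/c}\rceil$. Markov's inequality gives $\Pr(Y_j>1-1/k_0)\le4\,\mathbb EY_j^{k_0}=O(N^{-2})$. So w.h.p. all $Y_j\le1-1/k_0$, and then

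$$-\ln(1-Y_j)\le S_j+k_0e^{-k_0},\qquad S_j=\sum_{k\le k_0^2}\frac{Y_j^k}{k}.$$

We have $0\le S_j=O(\ln N)$ and $\mathbb E[S_j\mid\mathcal F_j]\le m+o(1)$. By Azuma's inequality and (D1), w.h.p.

$$\sum_{j<P}-\ln(1-Y_j)\le Pm+o(N)<sN.$$

If $i\le P$ were the first index with $Z_i<e^{-sN}$, the terms with $j<i$ would already sum to $-\ln Z_i>sN$. Hence no such index exists. $\square$

### 2. The giant component

For $a<1/2$, Theorem 3(i) follows from Theorem 1(b), with $r$ close to $1$, and Markov's inequality. The volume is positive because the hub satisfies all constraints strictly.

For $a<1$ we use planting [21]. Put $\varepsilon=(1-a)/2$. For sufficiently negative $\kappa$, choose $r>1$ such that

$$\alpha\,\frac{\Phi(\kappa/r)}{1-\Phi(\kappa)}\le1-\varepsilon.$$

Fix $W$ and condition on its being a solution. The patterns remain i.i.d., and their new law has $p\le\Phi(\kappa/r)/(1-\Phi(\kappa))$. The rule that always returns $W$ is conservative and has $p_0=0$, so (B1) holds. By Appendix B, $W$ fails to be connected to the hub with conditional probability $O(e^{-\varepsilon^2N/16})$.

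The hub is the same function of the patterns and of $u$ for every $W$. Integrating over $W$, the expected volume of solutions not connected to it is at most

$$(1-\Phi(\kappa))^P\,O(e^{-\varepsilon^2N/16})=O\big(e^{-(a+\varepsilon^2/16)N}\big).$$

Apply Markov's inequality, and Lemma 4 with $\eta=\varepsilon^2/32$. W.h.p. these solutions form a fraction at most $e^{-\varepsilon^2N/64}$ of the volume. This proves (i).

### 3. All components are small

In this subsection, distance means $K$ times the angle.

**Skeletons.** Put $d_k=2^{k+3}-k-8$, so that $d_0=0$ and $d_k=2d_{k-1}+k+6$. A $0$-skeleton rooted at $x$ is the point $x$. A $k$-skeleton rooted at $x$ consists of two $(k-1)$-skeletons, rooted at $x$ and at a point at distance $d_k$ from $x$. The two halves are required to be at distance at least $k+6$ from each other.

A path from $x$, stopped on first reaching distance $d_k$, contains a $k$-skeleton rooted at $x$. To see this, run the stopped path from each of its ends until it first reaches distance $d_{k-1}$ from that end. By induction each piece contains a $(k-1)$-skeleton, and the two pieces are at distance at least $d_k-2d_{k-1}=k+6$.

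Let $L=2^n$ be the least power of two with $L\ge3\ln(2\pi K)+3$. For large $K$, we have $d_n\le8L\le50\ln K$. The solution set is semialgebraic, so its components are path-connected. It thus suffices to show that w.h.p. it contains no $n$-skeleton.

Call a tuple of unit vectors $(c_1,\dots,c_L)$ *admissible* if it lies coordinatewise within distance $1/2$ of an $n$-skeleton. Call it *occupied* if each $c_i$ lies within distance $1/2$ of a solution.

**The probability of being occupied.** Fix an admissible tuple, and let $F\subset\mathbb R^{NL}$ be the product of the convex sets

$$\{x:|x|\le1,\ x\cdot c_i\ge\cos(1/(2K))\}.$$

Take $(x_i)\in F$ and write $\hat x_i=x_i/|x_i|$. The vector $x_i$ violates $\xi$ whenever $\xi\cdot\hat x_i<\kappa'$, where $\kappa'=\kappa/\cos(1/(2K))$. As $K\to\infty$, we have $\Phi(\kappa')/\Phi(\kappa)\to e^{-1/8}$.

Each $\hat x_i$ is within distance $1$ of its skeleton point. The $L2^{k-2}$ pairs that are split at level $k$ are therefore at distance at least $k+4$. For two directions at angle $\vartheta$, both projections of $\xi$ lie below $\kappa'$ with probability at most

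$$\Phi\big(\kappa'/\cos(\vartheta/2)\big)\le\Phi(\kappa')\,e^{-K^2\vartheta^2/8}.$$

Here we summed the two projections and used that $e^{t^2/2}\Phi(-t)$ is decreasing.

Since $\sum_{k\ge1}2^{k-2}e^{-(k+4)^2/8}<0.04$, Bonferroni's inequality shows that a random pattern is violated by some $x_i$ with probability at least $0.96\,L\,\Phi(\kappa')$.

Apply Lemma 3 in dimension $NL$, with $C_\mu$ the set of tuples all of whose members satisfy pattern $\mu$. We have $0.96\,e^{-1/8}>0.84$, so $a\ge9$ gives $b\ge7.56$ for large $K$ and $N$. Hence the tuple is occupied with probability at most $e^{-4.53NL}$.

**Counting.** Let $v(t)$ be the measure of a ball of radius $t$. The ratio $v(t)/t^{N-1}$ is non-increasing, and $v(\pi K)=1$.

In an admissible tuple the first point is free. For each $1\le k\le n$, there are $2^{n-k}$ points that lie within $d_k+1\le2^{k+3}$ of a specified earlier point. The $\sigma^{\otimes L}$-measure of the admissible tuples, divided by $v(1/2)^L$, is therefore at most

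$$(2\pi K)^N\prod_{k=1}^n2^{(k+4)N2^{n-k}}\le(2\pi K)^N2^{6NL}.$$

If the solution set contains an $n$-skeleton, the occupied admissible tuples have measure at least $v(1/2)^L$. By Markov's inequality, this has probability at most

$$\exp\big\{N\big[\ln(2\pi K)-(4.53-6\ln2)L\big]\big\}\le e^{-N},$$

because $4.53-6\ln2>1/3$. This proves (ii).

Finally, by (ii) every component has measure at most $(50\ln K/K)^{N-1}$, while Lemma 4 gives $Z\ge e^{-(a+1)N}$. For $K$ large in terms of $a$, the ratio is at most $e^{-N}$. This proves (iii). $\square$
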